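\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb,hyperref,geometry,enumitem}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\na}{\nabla}
\newcommand{\Cont}{\mathrm{Cont}(M,\rho)}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\gap}{\operatorname{gap}}

\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lem}[thm]{Lemma}

\title{Almost sure contraction with noise of low rank.\\ Bounds for generalised Langevin diffusions.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider generalised Langevin diffusions with constant coefficients that satisfy the fluctuation-dissipation relation and are driven by only $r\leqslant n$ Brownian motions. The potential $U$ on $\R^n$ satisfies $\lambda\leqslant\na^2U\leqslant\Lambda$ with $\kappa=\Lambda/\lambda\geqslant2$, and the speed of the position is normalised. We construct a friction matrix for which, for every such $U$, the parallel coupling almost surely contracts a Euclidean norm at a rate of order $\sqrt\Lambda\,\kappa^{-\lceil n/r\rceil}$. In particular one Brownian motion is enough. Conversely, we give a potential for which no choice of coefficients, auxiliary variables and Euclidean norm yields a rate above $6\sqrt{\Lambda n/r}/(\kappa^{n/r}-1)$. An exponential loss also affects the worst spectral gap over Gaussian targets: for $n\geqslant 2r+2$, and up to factors polynomial in $n/r$, the best exponent lies between $n/(2r+2)$ and $\lceil n/r\rceil/2$. For overdamped diffusions with drift $-G\na U$ and $\tr G\leqslant n$, the best contraction rate over the class of potentials is found up to a universal constant when $r$ divides $n$.
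\end{abstract}

\section{Introduction}

\subsection{Known contraction results for Langevin diffusions}

A generalised Langevin diffusion is a solution $Z=(X,Y)$ in $\R^n\times\R^p$ of
\begin{equation}\label{eq:GLE}
\left\{\begin{array}{rcl}
\dd X_t &=& AY_t\,\dd t\\
\dd Y_t &=& -A^T\na U(X_t)\,\dd t-BY_t\,\dd t+\Sigma\,\dd W_t\,,
\end{array}\right.
\end{equation}
where $A,B,\Sigma$ are constant matrices and $W$ is a standard Brownian motion. Under the fluctuation-dissipation relation $B+B^T=\Sigma\Sigma^T$, the law $\mu_U\propto\exp(-U(x)-|y|^2/2)$ is invariant.

Let $\lambda I_n\leqslant\na^2U\leqslant\Lambda I_n$ with $\lambda>0$. In the kinetic case $A=I_n$, $B=\gamma I_n$, and for large friction $\gamma$, two solutions driven by the same $W$ approach each other at a deterministic exponential rate in a suitable Euclidean norm \cite{BGM,CCBJ,DRD}. The choice $\gamma=2\sqrt\Lambda$ gives a rate of order $\lambda/\sqrt\Lambda$. Monmarch\'e \cite[Theorem 9]{Mon} extended this to a large family of matrices $B$, including Langevin diffusions of every order, for which the rank of the noise is a small fraction of $n+p$.

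In all these results the rank of the noise is nevertheless at least $n$. Indeed, \cite[Assumption 3]{Mon} asks that $B$ be symmetric positive definite when $p=n$. When $p>n$, it asks the same of the $n\times n$ Schur complement $B_{11}-B_{12}B_{22}^{-1}B_{21}$. This complement equals $LBL^T$ with $L=(I_n,\,-B_{12}B_{22}^{-1})$, so $B+B^T$ has rank at least $n$.

\subsection{A motivating example with noise of rank one}

Much less noise is needed for a Gaussian target that is known in advance. Consider the non-reversible overdamped diffusion
\begin{equation}\label{eq:over}
\dd X_t\ =\ -G\na U(X_t)\,\dd t+\Sigma\,\dd W_t\,,\qquad G+G^T=\Sigma\Sigma^T,\qquad \tr G\leqslant n\,.
\end{equation}
For $U(x)=x\cdot Hx/2$, Guillin and Monmarch\'e \cite{GM} proved that the best asymptotic rate is the largest eigenvalue of $H$, and that it is attained with $\Sigma$ of rank one. Arnold and Signorello \cite{AS} showed that the prefactor can be taken arbitrarily close to $1$. The case of non-Gaussian strongly convex potentials is raised in \cite[Section 4]{GM}.

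Chains of oscillators with thermostats at their two ends also have a friction of low rank. Contraction is known for them when the anharmonic part of the Hessian is smaller than a negative power of the length, see Menegaki \cite{Men} and Lu \cite{Lu}.

\subsection{Contraction with noise of low rank: general questions}

Two questions arise. Can \cite[Theorem 9]{Mon} be extended to fewer than $n$ Brownian motions, for an arbitrary condition number $\kappa=\Lambda/\lambda$? If so, how does the best rate depend on their number $r$?

To our knowledge, the available obstructions do not answer the second question. The lower bound of Brigati, L\"orler and Wang \cite{BLW} on the relaxation time of generalised Langevin dynamics depends only on a Poincar\'e constant. Becker and Menegaki \cite{BM} found exponentially small spectral gaps, but for particular harmonic networks. Frequency criteria for the stability or the contraction of dissipative Hamiltonian systems are given in \cite{Gannot,Abs}, and \cite{Abs} bounds the contraction rate in terms of the eigenvalues of a given structure matrix. We use such a criterion as the first step towards a bound that involves only $n,r,\lambda$ and $\Lambda$.

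\subsection{Main contributions and organization}

The results are the following.
\begin{itemize}
\item For $\kappa\geqslant2$ and every $r\geqslant1$, there is a kinetic Langevin diffusion driven by $r$ Brownian motions that contracts for all potentials in the class. Among all processes \eqref{eq:GLE} with $|A|\leqslant1$, the best rate is $\sqrt\Lambda\,\kappa^{-n/r}$, up to a factor of order $\sqrt{n/r}$ and the rounding of $n/r$ (Theorem~\ref{thm:main}).
\item A loss exponential in $n/r$ remains if contraction is replaced by the worst spectral gap over Gaussian targets, or by convergence in $\mathcal W_1$ with a prefactor linear in the initial condition (Theorem~\ref{thm:gap}).
\item For \eqref{eq:over}, with $\kappa\geqslant2$ and $r$ dividing $n$, the best contraction rate over the class is $(n/r)\Lambda\kappa^{-n/r}$ up to a universal constant (Theorem~\ref{thm:over}).
\end{itemize}
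Section~\ref{sec:results} states these results and builds the potential that serves as a counter-example. Section~\ref{sec:cascade} gives the constructions, which all rest on one algebraic identity. Section~\ref{sec:upper} proves the upper bounds on the rates and can be read independently of Section~\ref{sec:cascade}.

\subsection*{Notations}

We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and $\|z\|_M^2=z\cdot Mz$. Inequalities between real square matrices are inequalities between their quadratic forms. For a complex square matrix, $\re N=(N+N^*)/2$ and $\im N=(N-N^*)/(2i)$. The principal logarithm is denoted by $\Log$.

We fix $0<\lambda<\Lambda$ and set $\kappa=\Lambda/\lambda$. Let $\mathcal H$ be the set of real symmetric matrices $H$ with $\lambda I_n\leqslant H\leqslant\Lambda I_n$. Let $\mathcal U$ be the set of $U\in\mathcal C^\infty(\R^n)$ whose Hessian takes its values in $\mathcal H$ and whose derivatives of each order at least $2$ are bounded. Throughout, $1\leqslant r\leqslant n$ and $k=\lceil n/r\rceil$.

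\section{Rates of convergence and rank of the noise}\label{sec:results}

\begin{assu}\label{assu}
The matrices $A\in\R^{n\times p}$ and $B\in\R^{p\times p}$ satisfy $|A|\leqslant1$ and $B+B^T=\Sigma\Sigma^T$ for some $\Sigma\in\R^{p\times r}$.
\end{assu}

Thus $W$ has dimension $r$. The bound on $A$ excludes a mere acceleration of time. Neither $p$ nor $|B|$ is restricted.

The Jacobian matrix of the drift of \eqref{eq:GLE} at $(x,y)$ is $J_{\na^2U(x)}$, where
\[
J_H=\begin{pmatrix}0&A\\-A^TH&-B\end{pmatrix}.
\]
For \eqref{eq:over} we set $J_H=-GH$ instead. Given a symmetric positive definite matrix $M$, we say that $\Cont$ holds for $U$ if
\[
\forall x\in\R^n,\qquad MJ_{\na^2U(x)}\ \leqslant\ -\rho M\,.
\]
By \cite[Theorem 1]{Mon}, for $U\in\mathcal U$ this is equivalent to the almost sure bound $\|Z_t-Z_t'\|_M\leqslant e^{-\rho t}\|Z_0-Z_0'\|_M$ for solutions driven by the same $W$. It is also equivalent to the contraction by the semigroup $(P_t)$, at rate $\rho$, of any one of the Wasserstein distances of order $q\in[1,\infty]$ built on $\|\cdot\|_M$.

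\subsection{Main results}

The negative statements concern a single potential $U_*\in\mathcal U$. It depends only on $n,\lambda,\Lambda$ and is defined in Section~\ref{sec:potential}.

\begin{thm}\label{thm:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\kappa\geqslant2$. There are explicit matrices $B$ and $M$ such that Assumption~\ref{assu} holds with $p=n$ and $A=I_n$, and such that $\Cont$ holds for every $U\in\mathcal U$ with
\[
\rho\ =\ \frac{\sqrt\Lambda}{1152}\,\kappa^{-\lceil n/r\rceil}\,.
\]
\item Under Assumption~\ref{assu}, if $\Cont$ holds for $U_*$ and some $M$, then
\[
\rho\ \leqslant\ \frac{6\sqrt{\Lambda n/r}}{\kappa^{n/r}-1}\,.
\]
\end{enumerate}
\end{thm}

\noindent\textbf{Remarks:}
\begin{itemize}
\item With $r=1$, one scalar Brownian motion gives a process that is ergodic for $\mu_U$ for every $U\in\mathcal U$. No bracket or genericity condition on $U$ is needed. If $\kappa<2$, one can apply (i) with $\Lambda=2\lambda$.
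\item In (ii), the matrices $A,B,M$ may be chosen knowing $U_*$. For $\kappa\geqslant2$, the two bounds differ by a factor of order $\sqrt{n/r}$ when $r$ divides $n$, and by a further factor less than $\kappa$ otherwise. We have not removed these factors.
\item Fix $\lambda$ and $\Lambda\geqslant2\lambda$, and let $r=r_n$. The best rate over $\mathcal U$ stays bounded below as $n\to\infty$ if and only if $n/r_n$ is bounded. It stays above some negative power of $n$ if and only if $n/r_n=O(\log n)$.
\item The friction in (i) is not symmetric, and its norm is of order $\sqrt\Lambda\,\kappa^{k-1}$. We do not discuss time discretisation.
\item Point (ii) concerns only the drift, so it also applies to thermostats at unequal temperatures. However, $U_*$ is not a nearest-neighbour potential, and (ii) gives no information on chains with local interactions.
\end{itemize}

Contraction is a strong property, so one may ask whether the exponential loss is specific to it. Define
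\[
\gap(A,B)\ =\ \min\{-\re s:\ s\text{ is an eigenvalue of }J_H\text{ for some }H\in\mathcal H\}\,.
\]
This is the worst asymptotic rate over the Gaussian targets $U(x)=x\cdot Hx/2$ with $H\in\mathcal H$. Indeed, the difference of two solutions driven by the same $W$ evolves by $e^{tJ_H}$, so it decays at every rate below the gap. Conversely, each eigenvalue $s$ gives a non-zero linear form $\varphi$ with $P_t\varphi=e^{st}\varphi$, so that $\|P_t-\mu_U\|_{L^2(\mu_U)}\geqslant e^{t\re s}$.

\begin{thm}\label{thm:gap}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There are explicit matrices $A,B$ satisfying Assumption~\ref{assu} with $p=n$ and
\[
\gap(A,B)\ \geqslant\ \frac{\sqrt\Lambda}{300\,k^2}\,\kappa^{-k/2}\,.
\]
\item Under Assumption~\ref{assu}, if $\ell:=n/(2r+2)\geqslant1$, then
\[
\gap(A,B)\ \leqslant\ \frac{12\,\ell^{3/2}\sqrt\Lambda}{\kappa^{\ell}-1}\,.
\]
\item Under Assumption~\ref{assu}, take $U=U_*$ and suppose that, for some $C,\rho>0$,
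\[
\forall z\in\R^{n+p},\ \forall t\geqslant0,\qquad \mathcal W_1(\delta_zP_t,\mu_{U_*})\leqslant C(1+|z|)e^{-\rho t}\,.
\]
Then $\rho\leqslant\gap(A,B)$.
\end{enumerate}
\end{thm}

\noindent\textbf{Remarks:}
\begin{itemize}
\item In (ii), the slow Gaussian target depends on $(A,B)$. Together with (iii), it gives one target for which every choice of $(A,B)$ is slow, whatever the coupling and the constant $C$.
\item For fixed $\kappa$, as $r$ and $n/r$ both tend to infinity, the logarithm of the best value of $\gap(A,B)/\sqrt\Lambda$ is equivalent to $-\frac n{2r}\log\kappa$. This is half of the exponent in Theorem~\ref{thm:main}. For $r=n$, the same halving is the familiar difference between the rates $\sqrt\lambda$ and $\lambda/\sqrt\Lambda$.
\end{itemize}

\begin{thm}\label{thm:over}
Let $\kappa\geqslant2$, and consider the processes \eqref{eq:over} with $\Sigma\in\R^{n\times r}$.
\begin{enumerate}[label=(\roman*)]
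\item There are explicit $G$ and $M$ such that $\Cont$ holds for every $U\in\mathcal U$ with $\rho=\frac1{16}\,\frac nr\,\Lambda\,\kappa^{-\lceil n/r\rceil}$.
\item For any $G$ and $M$, if $\Cont$ holds for $U_*$, then $\rho\leqslant48\,\frac nr\,\Lambda\,\kappa^{-n/r}$.
\end{enumerate}
\end{thm}

\noindent\textbf{Remark:} the normalisation is that of \cite{GM}, and the antisymmetric part of $G$ is unrestricted. Noise of rank one, which is optimal for a known Gaussian target, thus gives an exponentially small contraction rate for $U_*$. The question in \cite[Section 4]{GM} allows any rank and any divergence-free drift, and we do not settle it.

\subsection{The potential $U_*$}\label{sec:potential}

Let $(H_j)_{j\geqslant1}$ be a sequence in the interior of $\mathcal H$ that is dense in $\mathcal H$ and takes each of its values infinitely often. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. With $h=(\lambda+\Lambda)/2$, set
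\[
U_*(x)=\frac h2|x|^2+\frac12\sum_{j\geqslant1}\chi\Big(\eta_j\log\frac{|x|}{R_j}\Big)\,x\cdot(H_j-hI_n)x\,.
\]
The Hessian of the $j$-th term is $\chi(\eta_j\log(|x|/R_j))(H_j-hI_n)+O(\eta_j)$, uniformly in $x$ and $R_j$. Since $|H_j-hI_n|<(\Lambda-\lambda)/2$, we can choose $\eta_j\in(0,1/j]$ so that this Hessian has norm at most $(\Lambda-\lambda)/2$. We then choose $R_j\to\infty$ so that the supports of the terms are disjoint and avoid the unit ball. The derivatives of order $m\geqslant2$ of each term are $O(|x|^{2-m})$, uniformly in $j$. Hence $U_*\in\mathcal U$, $\na U_*(0)=0$, and
\begin{equation}\label{eq:shell}
U_*(x)=\tfrac12\,x\cdot H_jx\qquad\text{for }e^{-j}R_j\leqslant|x|\leqslant e^jR_j\,.
\end{equation}
By density, $\Cont$ holds for $U_*$ if and only if
\begin{equation}\label{eq:uniform}
\forall H\in\mathcal H,\qquad MJ_H\leqslant-\rho M\,,
\end{equation}
and in that case it holds for every $U\in\mathcal U$.

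\begin{proof}[Proof of Theorem~\ref{thm:gap}(iii)]
Fix a value $H$ of the sequence, and let $j\to\infty$ along the indices with $H_j=H$. Let $b$ be the drift of \eqref{eq:GLE}. The maps $b_j(z)=b(R_jz)/R_j$ share a Lipschitz constant. By \eqref{eq:shell} and the bound $|\na U_*(x)|\leqslant\Lambda|x|$, they converge locally uniformly to $z\mapsto J_Hz$.

If $Z^j$ is the solution started at $R_jz$, then $Z^j/R_j$ has drift $b_j$ and noise $\Sigma W/R_j$. Gr\"onwall's lemma gives $\mathbb E|Z_t^j/R_j-e^{tJ_H}z|\to0$ for fixed $t$ and $z$. On the other hand, by hypothesis, $\mathbb EZ_t^j$ is within $C(1+R_j|z|)e^{-\rho t}$ of the mean of $\mu_{U_*}$. Dividing by $R_j$, we get $|e^{tJ_H}z|\leqslant C|z|e^{-\rho t}$ for all $t$ and $z$. So the eigenvalues of $J_H$ have real part at most $-\rho$. This extends to all $H\in\mathcal H$ by continuity of the spectrum.
\end{proof}

\section{Cascades of thermostats}\label{sec:cascade}

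\subsection{Definition of the matrices}

Split $x\in\R^n$ into consecutive blocks $x_1,\dots,x_k$ of size $r$, the last one possibly shorter. Define the shift $S$ on the canonical basis by $Se_i=e_{i+r}$ if $i+r\leqslant n$, and $Se_i=0$ otherwise. Then $|S|\leqslant1$ and $S^k=0$. Set
\[
T\ =\ (I_n+S)(I_n-S)^{-1}\ =\ I_n+2\sum_{m=1}^{k-1}S^m\,.
\]
We have $|T|\leqslant2k$. The entry $(i,i')$ of $T+T^T$ is $2$ if $i\equiv i'$ modulo $r$, and $0$ otherwise. So $T+T^T$ is positive semi-definite of rank $r$.

Given $\beta_1,\dots,\beta_k>0$, let $D$ be the diagonal matrix that multiplies the block $x_j$ by $\beta_j$, and put
\[
E=D^{-1/2}SD^{1/2},\qquad Q=D^{-1/2}TD^{1/2}=(I_n+E)(I_n-E)^{-1}\,.
\]
Then $(Ec)_1=0$ and $|(Ec)_{j+1}|\leqslant\sqrt{\beta_j/\beta_{j+1}}\,|c_j|$ for every $c\in\R^n$. The symmetric part of $DQ=D^{1/2}TD^{1/2}$ is positive semi-definite of rank $r$.

For $r=1$, $A=I_n$ and $B=DQ$, the velocities in \eqref{eq:GLE} solve
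\[
\dd Y_{j}=-\partial_jU(X)\,\dd t-\beta_jY_j\,\dd t+\sqrt{2\beta_j}\Big(\dd W-\sum_{i<j}\sqrt{2\beta_i}\,Y_i\,\dd t\Big)\,.
\]
Each coordinate has an ordinary thermostat, driven by the output of the previous one. Matrices of this form are the triangular models of Liv\v sic \cite{Livsic}, and the mechanism is that of cascaded open systems \cite{Gardiner}. They are useful here because of the following identity, which holds however $H$ couples the coordinates.

\begin{lem}\label{lem:identity}
Let $x,w\in\R^n$ and $c=(I_n-E)^{-1}x$. For every symmetric matrix $H$,
\[
(Qx+2w)\cdot Hx\ =\ (c+w)\cdot H(c+w)-(Ec+w)\cdot H(Ec+w)\,.
\]
If $H\in\mathcal H$, this is at least $\lambda|c+w|^2-\Lambda|Ec+w|^2$.
\end{lem}

\begin{proof}
The difference of $c+w$ and $Ec+w$ is $x$, and their sum is $Qx+2w$.
\end{proof}

\subsection{Contraction for the overdamped process}

\begin{proof}[Proof of Theorem~\ref{thm:over}(i)]
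Let $g_0=0$ and $g_{m+1}=\kappa g_m+1$. Take $\beta_j=1/g_{k+1-j}$, so that $\beta_k=1$ and $\lambda-\Lambda\beta_j/\beta_{j+1}=\lambda\beta_j$ for $j<k$. Set $G_0=(DQ)^{-1}$ and $M=Q^TDQ$. The matrix $G_0+G_0^T=G_0(DQ+Q^TD)G_0^T$ is positive semi-definite of rank $r$.

We have $MG_0=Q^T$ and $\|x\|_M=|(I_n+S)D^{1/2}c|\leqslant2|D^{1/2}c|$, with $c$ as in Lemma~\ref{lem:identity}. For $H\in\mathcal H$, that lemma with $w=0$ gives
\[
x\cdot MG_0Hx\ \geqslant\ \lambda|c|^2-\Lambda|Ec|^2\ \geqslant\ \lambda\sum_{j=1}^k\beta_j|c_j|^2\ \geqslant\ \frac\lambda4\|x\|_M^2\,.
\]
Finally, $G_0$ is triangular with diagonal $D^{-1}$, and $g_m\leqslant2\kappa^{m-1}$, so $\tr G_0\leqslant4r\kappa^{k-1}$. The matrix $G=nG_0/(4r\kappa^{k-1})$ has trace at most $n$ and gives the announced rate.
\end{proof}

\subsection{Contraction for the kinetic process}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
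Put $\delta_j=2^{-j-1}+2^{j-k-1}$ for $1\leqslant j\leqslant k$, and
\[
\beta_1=12\sqrt\Lambda\,,\qquad \beta_{j+1}=\frac{\kappa\,\beta_j}{1-\delta_j}\quad(1\leqslant j<k)\,.
\]
We have $\delta_j\leqslant1/2$ for $j<k$, $\delta_k\leqslant1$ and $\sum_{j<k}\delta_j\leqslant1$. Since $1-\delta\geqslant4^{-\delta}$ on $[0,1/2]$,
\begin{equation}\label{eq:beta}
\beta_{j+1}\geqslant2\beta_j\,,\qquad\beta_k\leqslant48\sqrt\Lambda\,\kappa^{k-1}\,.
\end{equation}
Take $A=I_n$ and $B=DQ$. For $z=(x,y)$, define $M$ by
\[
\|z\|_M^2=|D^{-1/2}(y+Bx)|^2+|D^{-1/2}y|^2\,.
\]
This is a norm because $B$ is invertible. It is a weighted version of the norms used for scalar friction in \cite{CCBJ,DRD}. Write $w=D^{-1}y$, $c=(I_n-E)^{-1}x$ and $v=c+w$. For $H\in\mathcal H$, a direct computation and Lemma~\ref{lem:identity} give
\begin{equation}\label{eq:diss}
-z\cdot MJ_Hz\ =\ y\cdot Qy+(Qx+2w)\cdot Hx\ \geqslant\ y\cdot Qy+\lambda|v|^2-\Lambda|Ec+w|^2\,.
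\end{equation}

\medskip\noindent\textbf{Lower bound on the dissipation.} Let $c'=(I_n-E)^{-1}y$. Since $|E|\leqslant2^{-1/2}$ and $|y|\leqslant|c'|+|Ec'|$,
\[
y\cdot Qy=|c'|^2-|Ec'|^2\geqslant\frac{1-2^{-1/2}}{1+2^{-1/2}}\,|y|^2\geqslant\frac{|y|^2}6\,.
\]
The first block of $Ec+w$ is $y_1/\beta_1$. For $j<k$, from $Ec+w=Ev-Ew+w$ we get
\[
|(Ec+w)_{j+1}|\ \leqslant\ \sqrt{\frac{1-\delta_j}\kappa}\,|v_j|+\frac{|y_j|+|y_{j+1}|}{\sqrt{\beta_j\beta_{j+1}}}\,.
\]
Apply the inequality $(a+a')^2\leqslant a^2/(1-t)+a'^2/t$ with $t=\delta_j/2$. Since $1-\delta_j\leqslant(1-\delta_j/2)^2$ and $\delta_j\beta_j\beta_{j+1}\geqslant2^{j-2}\beta_1^2=36\cdot2^j\Lambda$,
\[
\Lambda|(Ec+w)_{j+1}|^2\ \leqslant\ \lambda\Big(1-\frac{\delta_j}2\Big)|v_j|^2+\frac{|y_j|^2+|y_{j+1}|^2}{9\cdot2^j}\,.
\]
Sum over $j<k$ and add the contribution $|y_1|^2/144$ of the first block. Each $|y_j|^2$ receives a coefficient at most $1/18+1/36=1/12$. So \eqref{eq:diss} becomes
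\begin{equation}\label{eq:diss2}
-z\cdot MJ_Hz\ \geqslant\ \frac\lambda2\sum_{j=1}^k\delta_j|v_j|^2+\frac{|y|^2}{12}\,.
\end{equation}

\medskip\noindent\textbf{Upper bound on the norm.} We have
\[
D^{-1/2}(y+Bx)=D^{1/2}(v+Ec)=(I_n+S)D^{1/2}v-SD^{-1/2}y\,.
\]
Moreover $\beta_j\leqslant2^{j-k}\beta_k\leqslant2\delta_j\beta_k$. Hence
\[
\|z\|_M^2\ \leqslant\ 6|D^{1/2}v|^2+4|D^{-1/2}y|^2\ \leqslant\ 12\beta_k\sum_{j=1}^k\delta_j|v_j|^2+\frac4{\beta_1}|y|^2\,.
\]
Comparing with \eqref{eq:diss2}, we obtain \eqref{eq:uniform} with the rate $\min(\lambda/(24\beta_k),\beta_1/48)$. By \eqref{eq:beta}, this is at least $\sqrt\Lambda\,\kappa^{-k}/1152$.
\end{proof}

\subsection{A faster cascade for Gaussian targets}

Here the weights go into the masses instead of the friction.

\begin{proof}[Proof of Theorem~\ref{thm:gap}(i)]
Take $q=\kappa(1+1/k)$ and $\beta_j=q^{j-1}$. Let $\omega_0^2=\lambda q^{1-k}$, which is at least $\Lambda\kappa^{-k}/e$. Set
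\[
A=D^{-1/2},\qquad B=\frac{\omega_0}{2k}\,T\,.
\]
Assumption~\ref{assu} holds, and $|B|\leqslant\omega_0$. Fix $H\in\mathcal H$ and put $K=AHA\geqslant\omega_0^2I_n$.

For $\xi\in\R^n$, let $x=A\xi$ and $c=(I_n-E)^{-1}x$. We have $Ec\cdot HEc\leqslant(\kappa/q)\,c\cdot Hc$, and therefore $x\cdot Hx\leqslant4\,c\cdot Hc$. By Lemma~\ref{lem:identity},
\begin{equation}\label{eq:mourre}
T\xi\cdot K\xi\ =\ Qx\cdot Hx\ \geqslant\ \frac{c\cdot Hc}{k+1}\ \geqslant\ \frac{\xi\cdot K\xi}{8k}\,.
\end{equation}
Let $s$ be an eigenvalue of $J_H$. There is a unit vector $\xi\in\C^n$ with $s^2\xi+sB\xi+K\xi=0$. Put $\theta=\xi^*K\xi\geqslant\omega_0^2$ and $\zeta=s\xi+B\xi$. From $|s|^2\leqslant\theta+|s|\omega_0$ we get $|s|\leqslant2\sqrt\theta$, and so $|\zeta|^2\leqslant9\theta$. Since $s\zeta=-K\xi$, we have $s|\zeta|^2=-\bar s\theta-(B\xi)^*K\xi$. Take real parts, and apply \eqref{eq:mourre} to the real and imaginary parts of $\xi$:
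\[
-(\re s)\,(|\zeta|^2+\theta)\ =\ \frac{\omega_0}{2k}\re\big((T\xi)^*K\xi\big)\ \geqslant\ \frac{\omega_0\,\theta}{16k^2}\,.
\]
Thus $-\re s\geqslant\omega_0/(160k^2)$, and $160\sqrt e<300$.
\end{proof}

\section{Upper bounds on the rates}\label{sec:upper}

The argument compares the linear systems with Hessians $\lambda I_n$ and $\Lambda I_n$. The logarithm of the ratio of their characteristic polynomials equals $n\log\kappa$ at zero frequency and vanishes at infinity. We show that its imaginary part on the imaginary axis is $O(r)$. Bode's relation between gain and phase \cite{Bode} then forces the transition to spread over a range of frequencies exponential in $n/r$.

\subsection{The response matrix}

We treat \eqref{eq:GLE} and \eqref{eq:over} together by writing
\[
J_H=-G\begin{pmatrix}H&0\\0&I_p\end{pmatrix},\qquad\text{with}\quad G=\begin{pmatrix}0&-A\\A^T&B\end{pmatrix}\ \text{for \eqref{eq:GLE}}\quad\text{and}\quad p=0\ \text{for \eqref{eq:over}}.
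\]
In both cases $G+G^T$ is positive semi-definite of rank at most $r$. With $\Pi=(I_n,0)$ and $J_0=J_{\lambda I_n}$,
\begin{equation}\label{eq:JH}
J_H=J_0-G\Pi^T(H-\lambda I_n)\Pi\,.
\end{equation}
The bounds to be proved are trivial for non-positive rates. Throughout this section we therefore assume that, for some $\rho>0$,
\begin{equation}\label{eq:stable}
\text{no $J_H$ with $H\in\mathcal H$ has an eigenvalue in }\Omega:=\{s\in\C:\re s>-\rho\}\,.
\end{equation}
This follows from \eqref{eq:uniform}, and it also holds with $\rho=\gap(A,B)$. It implies that $G$ is invertible. For $s\in\Omega$, define
\[
\Psi(s)=I_n+(\Lambda-\lambda)\,\Pi(s-J_0)^{-1}G\Pi^T\,.
\]

\begin{lem}\label{lem:Psi}
For $\omega>0$, the matrix $\im\Psi(i\omega)$ is negative semi-definite of rank at most $r$. For $s\in\Omega$, the matrix $\Psi(s)$ has no eigenvalue in $(-\infty,0]$. The function $f=\tr\Log\Psi$ is holomorphic on $\Omega$, tends to $0$ at infinity, and satisfies $f(\bar s)=\overline{f(s)}$. Finally, $\Psi(0)=\kappa I_n$, so that $f(0)=n\log\kappa$.
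\end{lem}

The first property is the negative imaginary property of \cite{LP}, together with a bound on the rank.

\begin{proof}
We have $(s-J_0)^{-1}G=N(s)^{-1}$, where $N(s)=sG^{-1}+\operatorname{diag}(\lambda I_n,I_p)$. This gives the value of $\Psi(0)$. The first claim follows from
\[
\im N(i\omega)=\frac\omega2\,G^{-1}(G+G^T)G^{-T},\qquad\im(N^{-1})=-N^{-1}(\im N)(N^{-1})^*\,.
\]
For $t\in[0,1]$ and $H=(\lambda+t(\Lambda-\lambda))I_n$, equations \eqref{eq:JH} and \eqref{eq:stable} give
\[
\det\big((1-t)I_n+t\Psi(s)\big)=\frac{\det(s-J_H)}{\det(s-J_0)}\neq0\,.
\]
This excludes eigenvalues in $(-\infty,0]$. The remaining claims hold because $\Psi$ is rational with real coefficients and tends to $I_n$ at infinity.
\end{proof}

We will use $\Psi$ in the following way. For $s\in\Omega$ and $u\in\C^n\setminus\{0\}$, put $w=-\Psi(s)u$ and $z=-(s-J_0)^{-1}G\Pi^Tu$. Then
\begin{equation}\label{eq:forced}
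z\neq0\,,\qquad sz=J_0z-G\Pi^Tu\,,\qquad(\Lambda-\lambda)\Pi z=u+w\,.
\end{equation}
The next lemma will allow us to realise the force $u$ by a change of Hessian.

\begin{lem}\label{lem:interp}
Let $\mathbf u,\mathbf w\in\R^{n\times m}$ satisfy $\mathbf u^T\mathbf w=\theta I_m$ with $\theta\geqslant0$. There is $H\in\mathcal H$ such that $(H-\lambda I_n)(\mathbf u+\mathbf w)=(\Lambda-\lambda)\mathbf u$.
\end{lem}

\begin{proof}
Let $K=\mathbf u(\mathbf u^T\mathbf u+\theta I_m)^+\mathbf u^T$, where ${}^+$ denotes the pseudo-inverse. Then $K$ is symmetric, $0\leqslant K\leqslant I_n$ and $K(\mathbf u+\mathbf w)=\mathbf u$. Take $H=\lambda I_n+(\Lambda-\lambda)K$.
\end{proof}

\subsection{From the phase to the rate}

We need one consequence of the Schwarz lemma. If $\phi$ is holomorphic on $\Omega$ with $\re\phi>0$ and $\phi(0)$ real, then
\begin{equation}\label{eq:schwarz}
\forall\omega\in\R,\qquad|\arg\phi(i\omega)|\leqslant\min\Big(\frac\pi2,\frac{|\omega|}\rho\Big)\,.
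\end{equation}
Indeed, $s\mapsto s/(s+2\rho)$ maps $\Omega$ conformally onto the unit disc. So $\zeta=(\phi-\phi(0))/(\phi+\phi(0))$ satisfies $|\zeta(i\omega)|\leqslant|\omega|/(2\rho)$, and $|\arg\phi|=|\arg\frac{1+\zeta}{1-\zeta}|\leqslant2\arctan|\zeta|$.

\begin{lem}\label{lem:bode}
Suppose that, for some $m,\tau>0$,
\begin{equation}\label{eq:phase}
\forall\omega>0,\qquad|\im f(i\omega)|\leqslant m\min\Big(\frac\pi2,\frac\omega\tau\Big)\,,
\end{equation}
and put $\nu=n/m$. Then
\begin{equation}\label{eq:gain}
\forall\sigma>0,\qquad\kappa^\nu\ \leqslant\ e^{f(\sigma)/m}\Big(1+\frac{2\sigma}\tau\Big)\,.
\end{equation}
For the process \eqref{eq:GLE}, if moreover $\nu\geqslant1$, then $\tau\leqslant6\sqrt{\nu\Lambda}/(\kappa^\nu-1)$.
\end{lem}

\begin{proof}
The function $(f(0)-f(s))/s$ is holomorphic on $\Omega$ and bounded on the closed right half-plane. Its real part at $i\omega$ is $-\im f(i\omega)/\omega$. By Poisson's formula and \eqref{eq:phase}, with $y=2\sigma/(\pi\tau)$,
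\[
f(0)-f(\sigma)=-\frac2\pi\int_0^\infty\frac{\im f(i\omega)}\omega\,\frac{\sigma^2\,\dd\omega}{\sigma^2+\omega^2}\ \leqslant\ m\Big(y\arctan\frac1y+\frac12\log(1+y^2)\Big)\,.
\]
Call the last bracket $F(y)$, so that $F'(y)=\arctan(1/y)$. The difference $\log(1+ey)-F(y)$ tends to $0$ at $0$ and at $\infty$. Its derivative has the sign of $1/\arctan(1/y)-y-1/e$. This expression decreases in $y$, because $t\mapsto1/t-\cot t$ increases on $(0,\pi/2)$. Hence $F(y)\leqslant\log(1+ey)\leqslant\log(1+2\sigma/\tau)$, which gives \eqref{eq:gain}.

Now consider \eqref{eq:GLE}. For $u\in\R^n$, the vector $(x,y)=(\sigma-J_0)^{-1}G\Pi^Tu$ solves
\[
\sigma x=Ay\,,\qquad\sigma y+\lambda A^Tx+By=A^Tu\,.
\]
Take the scalar product of the second equation with $y$, and use $y\cdot By\geqslant0$. This gives $|y|^2\leqslant x\cdot u$. Since $\sigma|x|\leqslant|y|$, we get $|x|\leqslant|u|/\sigma^2$. Therefore $|\Psi(\sigma)|\leqslant1+(\Lambda-\lambda)/\sigma^2$, and
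\[
f(\sigma)=\log|\det\Psi(\sigma)|\leqslant n(\Lambda-\lambda)/\sigma^2\,.
\]
Choose $\sigma^2=2\nu\Lambda$. Then $f(\sigma)/m\leqslant(1-\kappa^{-1})/2\leqslant(1-\kappa^{-\nu})/2$, so that $e^{-f(\sigma)/m}\geqslant(1+\kappa^{-\nu})/2$. Now \eqref{eq:gain} yields $2\sigma/\tau\geqslant(\kappa^\nu-1)/2$, and $4\sqrt2<6$.
\end{proof}

\subsection{Bounds on the contraction rate}

The first assertion below is the necessity part of the circle criterion; compare \cite{Gannot,Abs}. We include its short proof. The second assertion is where the rank enters.

\begin{lem}\label{lem:PR}
If \eqref{eq:uniform} holds, then $\re\Psi(s)$ is positive definite for all $s\in\Omega$, and \eqref{eq:phase} holds with $m=r$ and $\tau=\rho$.
\end{lem}

\begin{proof}
Suppose that $\re(u^*\Psi(s)u)\leqslant0$ for some $s\in\Omega$ and $u\neq0$, and define $w,z$ as in \eqref{eq:forced}. After multiplying $u$ by a complex number of modulus one, we may assume that $\re(u^Tw)=0$. Write $u=u_1+iu_2$, and similarly for $w$ and $z$. Then
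\[
u_1\cdot w_1=u_2\cdot w_2=\tfrac12\re(u^*w)\geqslant0\,.
\]
For $a=1,2$, Lemma~\ref{lem:interp} with one column, together with \eqref{eq:JH} and \eqref{eq:forced}, gives $H^{(a)}\in\mathcal H$ such that $J_{H^{(a)}}z_a=J_0z_a-G\Pi^Tu_a$. Apply \eqref{eq:uniform} to $z_a$ and $H^{(a)}$, and sum over $a$:
\[
(\re s)\,z^*Mz\ =\ \re\big(z^*M(J_0z-G\Pi^Tu)\big)\ \leqslant\ -\rho\,z^*Mz\,.
\]
This contradicts $s\in\Omega$, so $R(s):=\re\Psi(s)$ is positive definite.

Let $t_1(s),\dots,t_n(s)$ be the eigenvalues of the Hermitian matrix $R^{-1/2}(\im\Psi)R^{-1/2}$. Then $\det\Psi=\det R\prod_j(1+it_j)$. The functions $\im f$ and $\sum_j\arctan t_j$ are continuous on $\Omega$, agree modulo $2\pi$ and vanish at $0$. So they are equal.

At $s=i\omega$, at most $r$ of the $t_j$ are non-zero, by Lemma~\ref{lem:Psi}. If $\xi$ is an eigenvector for $t_j(i\omega)$ and $u=R(i\omega)^{-1/2}\xi$, then $\arctan t_j(i\omega)=\arg(u^*\Psi(i\omega)u)$. The function $\phi(s)=u^*\Psi(s)u$ has positive real part on $\Omega$, and $\phi(0)=\kappa|u|^2$. Thus \eqref{eq:schwarz} bounds each non-zero term by $\min(\pi/2,\omega/\rho)$.
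\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Section~\ref{sec:potential}, the hypothesis is \eqref{eq:uniform}. Apply Lemma~\ref{lem:PR}, and then Lemma~\ref{lem:bode} with $\nu=n/r\geqslant1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}(ii)]
Again \eqref{eq:uniform} holds. The eigenvalues of $\Psi(s)$ are now $(s+\Lambda g)/(s+\lambda g)$, where $g$ runs over the eigenvalues of $G$, and $\re g>0$ by \eqref{eq:stable}. By Lemma~\ref{lem:PR} they have positive real part at $s=i\omega$, that is
\[
\forall\omega\in\R,\qquad\omega^2+(\Lambda+\lambda)\,\omega\im g+\lambda\Lambda|g|^2>0\,.
\]
The discriminant is therefore negative, which gives $(\Lambda-\lambda)|g|\leqslant(\Lambda+\lambda)\re g$. It follows that
\[
f(\sigma)\ \leqslant\ \sum_g\log\Big(1+\frac{(\Lambda-\lambda)|g|}\sigma\Big)\ \leqslant\ \frac{(\Lambda+\lambda)\tr G}\sigma\ \leqslant\ \frac{3n\Lambda}{2\sigma}\,.
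\]
Use \eqref{eq:gain} with $m=r$, $\tau=\rho$, $\nu=n/r$ and $\sigma=6\nu\Lambda$. Since $\kappa^\nu\geqslant2$, we get $2\sigma/\rho\geqslant e^{-1/4}\kappa^\nu-1\geqslant\kappa^\nu/4$, which is the claim.
\end{proof}

\subsection{Bound on the spectral gap}

Under \eqref{eq:stable} alone, $\re\Psi$ need not be positive. We can still bound the phase, because a larger phase would produce an undamped oscillation for some $H\in\mathcal H$.

\begin{lem}\label{lem:undamped}
Under \eqref{eq:stable}, if $r<n$, then $|\im f(i\omega)|\leqslant(r+1)\pi$ for all $\omega>0$.
\end{lem}

\begin{proof}
Write $\Psi$ for $\Psi(i\omega)$. The kernel of $\im\Psi$ has codimension at most $r$, and $u\mapsto u^*\Psi u$ is a Hermitian form on it.

\medskip\noindent\textbf{This form has at most one non-positive eigenvalue.} Otherwise it is non-positive on a complex subspace of dimension two. A homogeneous quadratic polynomial in two complex variables has a non-trivial zero, so this subspace contains $u\neq0$ with $u^T\Psi u=0$. Define $w,z$ as in \eqref{eq:forced}, with $s=i\omega$. Then $u^Tw=0$, and $u^*w$ is real and non-negative. These two facts say that the real matrices $\mathbf u=(\re u,\im u)$ and $\mathbf w=(\re w,\im w)$ satisfy $\mathbf u^T\mathbf w=\frac12(u^*w)I_2$. Lemma~\ref{lem:interp} gives $H\in\mathcal H$ with $(H-\lambda I_n)\Pi z=u$. By \eqref{eq:JH} and \eqref{eq:forced}, $J_Hz=i\omega z$, which contradicts \eqref{eq:stable}.

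\medskip\noindent\textbf{Counting the phases.} There is thus a subspace $V$ of codimension $r+1$ such that the compression $\Psi_V$ of $\Psi$ to $V$ is Hermitian and positive definite. For $t\geqslant0$, the matrix $\Psi+tI_n$ is invertible by Lemma~\ref{lem:Psi}. Let $C(t)$ be the compression of its inverse to $V^\perp$. By Schur's determinant formula,
\[
\det C(t)\,\det(\Psi+tI_n)=\det(\Psi_V+tI)>0\,.
\]
Since $\im\Psi$ is negative semi-definite, $\im C(t)$ is positive semi-definite. The $r+1$ eigenvalues of $C(t)$ are therefore non-zero and lie in the closed upper half-plane. The sum $\vartheta(t)$ of their arguments, each taken in $[0,\pi]$, is continuous in $t$.

The continuous function $\vartheta(t)+\im\tr\Log(\Psi+tI_n)$ takes its values in $2\pi\mathbb Z$. It tends to $0$ as $t\to\infty$, because $tC(t)$ tends to the identity. So it vanishes identically, and $\im f(i\omega)=-\vartheta(0)\in[-(r+1)\pi,0]$.
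\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(ii)]
Let $\rho=\gap(A,B)$, which we may assume positive. On $\Omega$ we have $|\im f|<n\pi$, so \eqref{eq:schwarz} applies to $\phi=\exp(f/(2n))$ and gives $|\im f(i\omega)|\leqslant2n\omega/\rho$ for $\omega>0$. Together with Lemma~\ref{lem:undamped}, this is \eqref{eq:phase} with $m=2r+2$ and $\tau=\rho/(2\ell)$. Lemma~\ref{lem:bode} with $\nu=\ell$ yields
\[
\rho=2\ell\tau\leqslant\frac{12\,\ell^{3/2}\sqrt\Lambda}{\kappa^\ell-1}\,.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Abs}
Absolute contractivity of dissipative Hamiltonian systems. Preprint, arXiv:2612.30025, 2026.

\bibitem{AS}
A.~Arnold and B.~Signorello. Optimal non-symmetric Fokker-Planck equation for the convergence to a given equilibrium. arXiv:2106.15742, 2021.

\bibitem{BM}
S.~Becker and A.~Menegaki. The optimal spectral gap for regular and disordered harmonic networks of oscillators. arXiv:1909.12241.

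\bibitem{Bode}
H.~W. Bode. \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, New York, 1945.

\bibitem{BGM}
F.~Bolley, A.~Guillin and F.~Malrieu. Trend to equilibrium and particle approximation for a weakly selfconsistent Vlasov-Fokker-Planck equation. \emph{ESAIM Math. Model. Numer. Anal.}, 44(5):867--884, 2010.

\bibitem{BLW}
G.~Brigati, F.~L\"orler and L.~Wang. Hypocoercivity meets lifts. arXiv:2412.10890, 2024.

\bibitem{CCBJ}
X.~Cheng, N.~S. Chatterji, P.~L. Bartlett and M.~I. Jordan. Underdamped Langevin MCMC: a non-asymptotic analysis. arXiv:1707.03663, 2017.

\bibitem{DRD}
A.~S. Dalalyan and L.~Riou-Durand. On sampling from a log-concave density using kinetic Langevin diffusions. \emph{Bernoulli}, 26(3):1956--1988, 2020.

\bibitem{Gannot}
O.~Gannot. Frequency criteria for exponential stability. arXiv:1910.10855, 2019.

\bibitem{Gardiner}
C.~W. Gardiner. Driving a quantum system with the output field from another driven quantum system. \emph{Phys. Rev. Lett.}, 70:2269--2272, 1993.

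\bibitem{GM}
A.~Guillin and P.~Monmarch\'e. Optimal linear drift for the speed of convergence of an hypoelliptic diffusion. \emph{Electron. Commun. Probab.}, 21, Paper No.~74, 2016. Corrected version: arXiv:1604.07295.

\bibitem{LP}
A.~Lanzon and I.~R. Petersen. Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. \emph{IEEE Trans. Automat. Control}, 53(4):1042--1046, 2008.

\bibitem{Livsic}
M.~S. Liv\v sic. \emph{Operators, Oscillations, Waves (Open Systems)}. American Mathematical Society, Providence, 1973.

\bibitem{Lu}
J.~Lu. Log-Sobolev inequalities for boundary-driven anharmonic chains. arXiv:2607.13953, 2026.

\bibitem{Men}
A.~Menegaki. Quantitative rates of convergence to non-equilibrium steady state for a weakly anharmonic chain of oscillators. \emph{J. Stat. Phys.}, 181(1):53--94, 2020.

\bibitem{Mon}
P.~Monmarch\'e. Almost sure contraction for diffusions on $\R^d$. Application to generalised Langevin diffusions. arXiv:2009.10828.

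\end{thebibliography}

\end{document}
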